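\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{thm}{Theorem}

\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[]{Approximate Solutions of Linear Systems \\ from the Pythagorean Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Ax=b$ be a linear system, let $x_0$ be any vector and let $0<\varepsilon\leq\|A\|$. Steinerberger showed that $\lceil 2\log(\|A\|/\varepsilon)\|A\|_F^2/\varepsilon^2\rceil$ projections onto the hyperplanes defined by the equations suffice to move $x_0$ to a vector $y$ with $\|Ay-b\|\leq\varepsilon\|x_0-x\|$. We give a deterministic proof in a few lines: while the residual is large, some hyperplane is far away, and the Pythagorean theorem limits how often one can project onto a distant hyperplane. The proof covers the whole range of $\varepsilon$ and shows that
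$$ \left\lceil \frac{\|A\|_F^2}{\varepsilon^2}-\frac{\|A\|_F^2}{\|A\|^2}\right\rceil $$
projections are already enough.
\end{abstract}

\maketitle

\section{Introduction and Main Result}

\subsection{Setup.}
Let $A\in\mathbb{R}^{m\times n}$ have rows $a_1,\dots,a_m$ and let $x\in\mathbb{R}^n$ satisfy $Ax=b$. We write $\|A\|$ for the operator norm and $\|A\|_F^2=\sum_i\|a_i\|^2$. Zero rows affect none of the quantities below and are discarded. Each equation then defines a hyperplane
$$ H_i=\left\{w\in\mathbb{R}^n:\langle a_i,w\rangle=b_i\right\} $$
through $x$, and $\pi_i$ denotes the orthogonal projection onto $H_i$. We need two facts from Euclidean geometry: the formula for the distance to a hyperplane,
\begin{equation}\label{eq:dist}
|\langle a_i,w\rangle-b_i|=\|a_i\|\cdot\dist(w,H_i),
\end{equation}
and the Pythagorean theorem,
\begin{equation}\label{eq:pyth}
\|\pi_iw-x\|^2=\|w-x\|^2-\dist(w,H_i)^2.
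\end{equation}

\subsection{Approximate Solutions.}
How many projections does it take to make the residual $\|Aw-b\|$ small? Steinerberger \cite[Theorem 1]{stein} found a bound in which the smallest singular value of $A$ plays no role. His bound is the right-hand side of \eqref{eq:main} below, and the purpose of this note is to give it a simple proof.

\begin{theorem}[Main Result]
Suppose $Ax=b$, let $x_0\in\mathbb{R}^n$ and let $0<\varepsilon\leq\|A\|$. There are indices $i_1,\dots,i_k$, with
\begin{equation}\label{eq:main}
k\leq\left\lceil\frac{\|A\|_F^2}{\varepsilon^2}-\frac{\|A\|_F^2}{\|A\|^2}\right\rceil
\leq\left\lceil 2\log\left(\frac{\|A\|}{\varepsilon}\right)\frac{\|A\|_F^2}{\varepsilon^2}\right\rceil,
\end{equation}
for which $x_k=\pi_{i_k}\cdots\pi_{i_1}x_0$ satisfies
$$ \|x_k-x\|\leq\|x_0-x\| \qquad\mbox{and}\qquad \|Ax_k-b\|\leq\varepsilon\cdot\|x_0-x\|. $$
\end{theorem}

\textbf{Remarks.}
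\begin{enumerate}
\item The bound in \cite{stein} is printed for all $\varepsilon>0$ and without rounding. It has to be read as above. For $\varepsilon>\|A\|$ it is negative, while $k=0$ works. The rounding is implicit in the last line of the proof in \cite{stein}, where the integer $k$ is set equal to the bound, and the statement is false without it (see \S 1.3).
\item Since $\|A\|_F\geq\|A\|$, the first inequality in \eqref{eq:main} gives $k<\|A\|_F^2/\varepsilon^2$. In particular, even the unrounded bound of \cite{stein} holds when $\varepsilon\leq\|A\|/\sqrt{e}$.
\item The assumptions of \cite{stein} on the shape and rank of $A$ are not needed.
\item In the proof one may always project onto a hyperplane farthest from the current point. This produces a single sequence, computed without knowing $x$, whose initial segments work for every $\varepsilon$.
\item The form given in the abstract of \cite{stein} follows by taking $x_0=0$, replacing $\varepsilon$ by $\varepsilon\|A\|$ and using $\|A\|_F^2\leq n\|A\|^2$. For $0<\varepsilon<1$, at most $\lceil n(\varepsilon^{-2}-1)\rceil$ projections lead to a vector $y$ with $\|Ay-b\|\leq\varepsilon\|A\|\|x\|$ and $\|y\|\leq2\|x\|$.
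\end{enumerate}

\subsection{Two Examples.}
The following examples show that there is little room in Theorem 1. They are not used in its proof.

First let $A$ be the $n\times n$ identity matrix, $b=0$ and $x_0=(1,\dots,1)$. Each projection sets one coordinate to zero, so the least possible $k$ is $\lceil n(1-\varepsilon^2)\rceil$. Theorem 1 gives $\lceil n(1-\varepsilon^2)/\varepsilon^2\rceil$. For $n=120$ and $\varepsilon=0.99$ both numbers equal $3$, whereas $2\log(1/\varepsilon)\,n/\varepsilon^2=2.46\dots$ Thus the first bound in \eqref{eq:main} can be attained, and the rounding in the second cannot be omitted.

For $0<\varepsilon\leq1/2$ we use the familiar example of two lines meeting at a small angle (compare \cite[Fig.~4]{stein} and \cite{evron}). Define $0<\theta<\pi/2$ by $\sin^2\theta=2\varepsilon^2$, let $A$ be block diagonal with $d$ blocks equal to
$$ \begin{pmatrix}0&1\\-\sin\theta&\cos\theta\end{pmatrix}, $$
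and take $b=0$ and $x_0=(1,0,\dots,1,0)$. The two equations in a block describe two lines at angle $\theta$, and each block of $x_0$ is a unit vector on the first line. A projection either does nothing or moves one block to the other line and multiplies its length by $\cos\theta$. After any $k$ projections we therefore have
$$ \|Ax_k\|^2=2\varepsilon^2\|x_k\|^2 \qquad\mbox{and}\qquad \|x_k\|^2\geq d-2\varepsilon^2k. $$
Hence $\|Ax_k\|^2\leq\varepsilon^2\|x_0\|^2=\varepsilon^2d$ forces
$$ k\geq\frac{d}{4\varepsilon^2}=\frac{1}{8}\cdot\frac{\|A\|_F^2}{\varepsilon^2}, $$
however the projections are chosen.

\section{Random and Deterministic Projections}

We recall the earlier proofs (\S 2.1), the classical ideas on which ours rests (\S 2.2) and what is gained by using them (\S 2.3). No result quoted here is used in \S 3.

\subsection{The Kaczmarz method.}
Solving $Ax=b$ by successive projections goes back to Kaczmarz \cite{kac}. Strohmer \& Vershynin \cite{strohmer} analyzed the random version, in which the projections are drawn independently and $\pi_i$ has probability $\|a_i\|^2/\|A\|_F^2$. The proof in \cite{stein} runs this process. It computes the expected effect of one step, turns this into an estimate for $\mathbb{E}\log\|x_k-x\|$ by Jensen's inequality, and finds a good trajectory by contradiction.

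The closest earlier work, and the simplest earlier argument that we know of, is due to Derezi\'nski \& Dong. They adapt the standard analysis of averaged stochastic gradient descent. For the Kaczmarz method their result reads as follows.

\begin{thm}[Derezi\'nski \& Dong, {\cite[\S 2.4]{dd}}]
Let $(x_j)$ be the random Kaczmarz iterates and let $\tau$ be independent of them and uniform on $\{0,\dots,k\}$. Then
$$ \mathbb{E}\,\|Ax_\tau-b\|^2\leq\frac{\|A\|_F^2}{k+1}\,\|x_0-x\|^2. $$
\end{thm}

They point out that $O(\|A\|_F^2/\varepsilon^2)$ projections therefore suffice, so the removal of the logarithm is due to them. In \cite{dd2} they obtain the same rate, with an additional factor of $3$, for the last random iterate. That is a harder question, on which our argument says nothing.

\subsection{The relaxation method.}
Projecting onto a distant constraint, and measuring progress by the distance to a solution, is the idea of the relaxation method of Agmon \cite{agmon} and Motzkin \& Schoenberg \cite{motzkin}. Bounding the number of steps by a fixed gain per step is familiar from Novikoff's analysis of the perceptron \cite{novikoff}. It is also known that the farthest hyperplane does at least as well in one step as a random one; see Nutini et al.\ \cite{nutini} for the resulting rates, which depend on the conditioning of $A$. A bound for the last iterate of this rule that is free of the conditioning, of order $k^{-1/3}$ for the normalized squared residual, is due to Tsipory et al.\ \cite{tsipory}. We claim none of these ideas. Our observation is that the classical step count alone yields all of Steinerberger's theorem.

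\subsection{Comparison.}
Like the proofs in \cite{dd,stein}, ours follows the decrease of $\|x_j-x\|$. To obtain a sequence of projections from \cite{dd}, one introduces a distribution on the rows, computes the mean projection, uses independence to find the expected decrease, averages over time and finally selects an outcome that is no worse than the mean. We replace these steps by one remark: a point that is close to every hyperplane is an approximate solution.

The theorem quoted in \S 2.1 also does not contain Steinerberger's bound when $\varepsilon$ is close to $\|A\|$. In the first example of \S 1.3 it allows $122$ projections, while \eqref{eq:main} allows $3$. We reach the full range by using that $\|x_j-x\|$ need not be driven down to $0$, but only to $\varepsilon\|x_0-x\|/\|A\|$. This stopping level is also used in \cite{stein}, and it could be added to the argument of \cite{dd} as a further step.

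\section{Proof of Theorem 1}

\begin{proof}
Let $R=\|x_0-x\|$. We may assume $R>0$, since otherwise $k=0$ works. Put $\delta=\varepsilon R/\|A\|_F$ and call $w$ \emph{good} if $\|Aw-b\|\leq\varepsilon R$. A point within distance $\delta$ of every hyperplane is good because, by \eqref{eq:dist},
$$ \|Aw-b\|^2=\sum_{i=1}^m\|a_i\|^2\dist(w,H_i)^2\leq\|A\|_F^2\,\delta^2=\varepsilon^2R^2. $$
So, as long as $x_j$ is not good, some hyperplane is at distance more than $\delta$ from it, and we let $x_{j+1}$ be the projection of $x_j$ onto such a hyperplane. By \eqref{eq:pyth}, each step lowers the squared distance to $x$ by at least $\delta^2$. If $x_j$ is still not good, then
$$ \frac{\varepsilon^2R^2}{\|A\|^2}<\frac{\|A(x_j-x)\|^2}{\|A\|^2}\leq\|x_j-x\|^2\leq R^2-j\delta^2, $$
and dividing by $\delta^2$ gives
$$ j<N:=\frac{\|A\|_F^2}{\varepsilon^2}-\frac{\|A\|_F^2}{\|A\|^2}. $$
The process therefore stops at a good point $x_k$ with $k\leq\lceil N\rceil$ and $\|x_k-x\|\leq R$. The second inequality in \eqref{eq:main} follows from $1-t\leq\log(1/t)$ with $t=\varepsilon^2/\|A\|^2$, after multiplying by $\|A\|_F^2/\varepsilon^2$.
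\end{proof}

\end{document}
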